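\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\by}{\mathbf y}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\be}{\boldsymbol\eta}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}

\title{Resonance and Cancellation of Rounding Errors\\ in the Thomas Algorithm}
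\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solving a two-point boundary-value problem on $n$ intervals by the Thomas algorithm incurs a rounding error of order at most $n^2u$, where $u$ is the unit roundoff. Probabilistic models predict $n^{3/2}u$ if the roundings are unbiased and $n^2u$ if they are biased, but they take the bias as an input. This work analyzes binary round-to-nearest-even arithmetic itself, with no model for the rounding errors. For the Poisson matrix $\operatorname{tridiag}(-1,2,-1)$ and a smooth solution with nonzero slope at the left endpoint, neither prediction is the true law. The error has order $n^2u$ at the resonant sizes $n\asymp u^{-1/4}$ and $n\asymp u^{-1/3}$. For $u^{-1/3}\ll n\ll u^{-1/2}$ it has order $n^{-1}\log(n^3u)+(n^2u)^2$, and we find both leading terms explicitly. If $n\asymp u^{-1/\rho}$ for a fixed noninteger $\rho>2$, it is smaller than $n^2u$ by a power of $n$. Assuming correctly rounded matrix entries, we prove the same cancellation for analytic variable coefficients that satisfy a nondegeneracy condition, and for the mean error in the stochastic boundary-value problem of Bhola and Duraisamy. Finally, a suitable mesh solves the Poisson problem to accuracy $O(u^{1/2+\delta})$ for some $\delta>0$, below the classical estimate $\sqrt u$.
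\end{abstract}

\noindent\textbf{Key words.} floating-point arithmetic, rounding bias, Thomas algorithm, equidistribution

\noindent\textbf{MSC codes.} 65G50, 65F05, 65L10, 11K38

\section{Introduction}\label{sec:intro}
Low-precision arithmetic is attractive for solving differential equations, especially when a statistical study requires many solves. Its safe use depends on knowing how fine a mesh a given precision can support. The simplest case is the problem
\begin{equation}\label{eq:bvp}
-(aU')'=f\ \text{ on }(0,1),\qquad U(0)=U(1)=0,
\end{equation}
discretized by central differences on $n$ intervals and solved by tridiagonal elimination, that is, by the Thomas algorithm.

Worst-case analysis shows that this algorithm is componentwise backward stable~\cite{higham90}. The condition number is of order $n^2$, so the forward error is $O(n^2u)$. Balancing this against the discretization error $n^{-2}$ gives the familiar estimate $\sqrt u$ for the attainable accuracy.

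Probabilistic analysis accounts for cancellation by treating rounding errors as random variables of mean zero~\cite{hm19}, an assumption that stochastic rounding satisfies~\cite{chm21}. Bhola and Duraisamy~\cite{bd} allow independent errors with a prescribed bias and show that the growth of the bounds depends on it. They apply their framework to the Thomas algorithm and to a stochastic version of~\eqref{eq:bvp}. For the linear solve their forward bound is still of order $n^2u$, and they report that the deterministic bound is the tighter one. The work closest to ours is that of Babu\v ska and S\"oderlind~\cite{bs}. For the Poisson problem they obtain growth $n^{3/2}u$ under a model of independent zero-mean errors and $n^2u$ under a biased model. Empirical power laws for finite elements are reported in~\cite{lms}. Results about actual rounding to nearest cover, for example, the distribution of a single rounding error~\cite{cdrs}, finitely many steps of a discretized map~\cite{dv}, and stagnation in time stepping~\cite{cg}. To our knowledge, it has not been determined whether the roundings in the Thomas algorithm are in fact biased.

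In this work, we derive the bias from the arithmetic. The answer depends on the exponent $\rho$ in $n\asymp u^{-1/\rho}$, and we call the integer values of $\rho$ \emph{resonances}. All results refer to the implementation in~\S\ref{sec:problem}. The lower bounds assume $U'(0)\ne0$, which holds whenever $f>0$. The contributions are the following.

\begin{enumerate}
\item \textbf{Resonant bias.} For the Poisson problem $a\equiv1$, we identify the bias at every integer $\rho\ge3$ (Theorem~\ref{thm:res}). At $\rho=3$ and $\rho=4$ it is nonzero, and the error has the full worst-case order $n^2u$ (Corollary~\ref{cor:res}).

\item \textbf{The error law on fine meshes.} For the Poisson problem and $u^{-1/3}\ll n\ll u^{-1/2}$, the error has exact order
\[
\frac{\log(n^3u)}{n}+(n^2u)^2 ,
\]
with explicit profiles and constants (Theorem~\ref{thm:fine}). It exceeds the zero-mean prediction throughout this range. Its order first \emph{decreases} under refinement and then grows like $n^4$.

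\item \textbf{Cancellation away from resonance.} For each fixed noninteger $\rho>2$, the error is $O(n^{2-\delta}u)$ for some $\delta>0$. This holds for the Poisson problem and for every nondegenerate analytic coefficient (Theorem~\ref{thm:var}). Nothing in these statements is random.

\item \textbf{Attainable accuracy and Monte Carlo bias.} A suitable mesh gives total error $O(u^{1/2+\delta})$ for the Poisson problem (Corollary~\ref{cor:floor}). For the stochastic problem of~\cite{bd}, the mean rounding error is $O(n^{2-\delta}u)$ at each noninteger $\rho>2$ (Theorem~\ref{thm:mc}).
\end{enumerate}

For the Poisson problem and $2<\rho<5$, the classical bound is therefore sharp if and only if $\rho$ is an integer. Larger $\rho$ is of little practical concern, since $n^2u\ll n^{-2}$ once $\rho>4$.

In~\S\ref{sec:background} we reduce the error to a sum of local residuals and recall two tools from number theory. In~\S\ref{sec:method} we develop a substitute for the independence assumption. The error laws are proved in~\S\ref{sec:thomas}, the stochastic problem is treated in~\S\ref{sec:mc}, and~\S\ref{sec:conclusion} concludes.

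\smallskip
\noindent\emph{Notation:} Norms are maximum norms, $\Delta$ is the forward difference, $\{y\}$ is the fractional part, $\log_+=\max(\log,0)$, and $\chi(y)=\exp(2\pi\sqrt{-1}\,y)$. The positive constants $C,c,\delta$ and all implied constants may change from line to line. They depend on $a$, $f$ and the fixed parameters $J,\varepsilon,L$, but not on $n$ or $u$. All statements are for sufficiently large $n$.

\section{Background}\label{sec:background}

\subsection{The discrete problem}\label{sec:problem}
We use binary arithmetic with $p$-bit significands and $u=2^{-p}$, without overflow or underflow. The map $\fl$ rounds to nearest, with ties to even. The spacing of floating-point numbers is thus $u$ in $[\frac12,1]$, $2u$ in $[1,2]$, and $4u$ in $[2,4]$.

Let $a$ be positive and real analytic on $[0,1]$, and let $f\in C^2[0,1]$. Put
\[
h=1/n,\qquad t_i=ih,\qquad a_i=a(t_i-h/2),\qquad b_i=a_i+a_{i+1},\qquad g_i=h^2f(t_i).
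\]
The system $\bA\bv=\bg$ is
\[
-a_iv_{i-1}+b_iv_i-a_{i+1}v_{i+1}=g_i\quad(1\le i<n),\qquad v_0=v_n=0 .
\]
Its solution satisfies $v_i=U(t_i)+O(h^2)$. The stored data are $\hat a_i=\fl(a_i)$, $\hat b_i=\fl(b_i)$ and $\fl(g_i)$. As in~\cite{bd}, the pivots are computed by Doolittle's method,
\begin{equation}\label{eq:thomas}
\hat d_1=\hat b_1,\qquad \hat l_i=\fl(\hat a_i/\hat d_{i-1}),\qquad \hat d_i=\fl\bigl(\hat b_i-\fl(\hat l_i\hat a_i)\bigr).
\end{equation}
Forward and backward substitution then give $\hat\bv$. We study $\bE=\hat\bv-\bv$.

The exact pivots and multipliers are $d_i=a_{i+1}+e_i$ and $l_i=1-e_i/a_i$, where
\[
1/e_i=R_i:=\sum_{j\le i}1/a_j .
\]
In particular, $e_i\asymp1/i$. The entries of $\bA^{-1}$ are $G_{ij}=R_{\min(i,j)}(R_n-R_{\max(i,j)})/R_n$. Define the local residuals and the first-order error by
\[
V_1=\hat d_1-b_1,\qquad V_i=\hat d_i-b_i+a_i^2/\hat d_{i-1},\qquad Z_i=-\sum_jG_{ij}v_jV_j .
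\]

\begin{lemma}[Reduction to the pivots]\label{lem:red}
There is $c_0>0$ such that, if $n^2u\le c_0$, then $|V_i|\le Cu$, $|\hat d_i-d_i|\le Ciu\le e_i/2$, and
\begin{equation}\label{eq:red}
\|\bE-\bZ\|\le C(n^2u\|\bZ\|+nu).
\end{equation}
Moreover, every real sequence $Y_j$ satisfies
\begin{equation}\label{eq:abel}
\Bigl|\sum_jG_{ij}v_jY_j\Bigr|\le Cn\max_m|Y_1+\dots+Y_m| .
\end{equation}
\end{lemma}
\begin{proof}
Suppose the first two bounds hold up to index $i-1$. Then $\hat d_{i-1}\ge a_i$, so all quantities in step $i$ of~\eqref{eq:thomas} are bounded and $|V_i|\le Cu$. Also
\begin{equation}\label{eq:prop}
\hat d_i-d_i=V_i+\frac{a_i^2}{d_{i-1}\hat d_{i-1}}(\hat d_{i-1}-d_{i-1}),
\end{equation}
and the fraction lies in $[1-C/i,1]$. This closes the induction if $c_0$ is small.

The matrix $\tilde\bA=\bA+\diag(V_i)$ has exact pivots $\hat d_i$. Expand each component of $\tilde\bA^{-1}\bg$ through the two substitutions. Every term is some $g_j$ times a positive coefficient. The same terms make up $\hat\bv$, each multiplied by $O(n)$ factors $1+O(u)$. Hence $|\hat\bv-\tilde\bA^{-1}\bg|\le Cnu\,\tilde\bA^{-1}|\bg|$ componentwise. Since $\|\bA^{-1}\diag(V_i)\|\le Cn^2u\le\frac12$, this is $O(nu)$. The identity $\tilde\bA^{-1}\bg-\bv=(\mathbf I+\bA^{-1}\diag(V_i))^{-1}\bZ$ now gives~\eqref{eq:red}.

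Finally, $j\mapsto G_{ij}v_j$ has supremum and total variation $O(n)$, so~\eqref{eq:abel} follows from summation by parts.
\end{proof}

The trivial bound in~\eqref{eq:abel} gives $O(n^2u)$. Independent zero-mean residuals would give $O(n^{3/2}u)$ in probability.

\subsection{Exponential sums}
We use two classical results. Estimates of this kind were applied to the rounding of tabulated function values by Huxley~\cite{huxley}.

\begin{lemma}[van der Corput {\cite[Theorems 5.9, 5.11, 5.13]{titch}}]\label{lem:vdc}
Let $R\ge2$ and $N\ge1$. If $F$ is real and smooth, and $0<\lambda\le|F^{(R)}|\le A\lambda$ on an interval $I$ of length at most $N$, then
\[
\Bigl|\sum_{i\in I}\chi(F(i))\Bigr|\le C_R\Bigl(AN\lambda^{1/(2^R-2)}+N^{1-2^{2-R}}\lambda^{-1/(2^R-2)}\Bigr).
\]
\end{lemma}

\begin{lemma}[Erd\H os--Tur\'an--Koksma {\cite[Theorem 1.21]{dt}}]\label{lem:etk}
For $\by_1,\dots,\by_N\in(\RR/\ZZ)^d$, any box $Q$ and any $H\ge1$,
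\[
\bigl|\#\{i:\by_i\in Q\}-N\vol Q\bigr|\le C_d\Bigl(\frac NH+\sum_{\bo\in\ZZ^d,\ 0<\|\bo\|\le H}\Bigl|\sum_i\chi(\bo\cdot\by_i)\Bigr|\Bigr).
\]
\end{lemma}

\section{Methodology}\label{sec:method}
A rounding error depends on the position of an exact quantity relative to the floating-point grid, which we call its phase. It also depends on all earlier errors. We first show that the phases are equidistributed, and then control the earlier errors by using the monotonicity of rounding.

\subsection{Equidistribution of the phases}
Let $r(t)=\int_0^t ds/a(s)$, and define
\[
P_0(i)=\frac{a_i}{4u},\qquad P_1(i)=\frac{e_i}{a_iu},\qquad P_2(i)=\frac{e_i}{4u}.
\]

\begin{definition}
The coefficient $a$ is \emph{nondegenerate} if no nontrivial linear combination of $a'$, $1/(ar)$ and $1/r$ is a polynomial.
\end{definition}

Every nonpolynomial entire coefficient with a simple complex zero is nondegenerate, for example $2+\sin t$ and $1+\exp t$. Indeed, a relation would make $r$ meromorphic in the plane, whereas $r'=1/a$ has a nonzero residue.

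\begin{lemma}[Equidistribution]\label{lem:equi}
Let $J\ge3$ be an integer, $\varepsilon>0$, and $n^{J-1+\varepsilon}\le1/u\le n^{J+1}$. For nondegenerate $a$, let $\by_i$ have the components
\[
\Delta^\nu P_0(i)\quad(0\le\nu\le J-1),\qquad \Delta^\nu P_1(i),\ \Delta^\nu P_2(i)\quad(1\le\nu\le J-2).
\]
For $a\equiv1$, keep only the $P_2$ components. Let $I\subset[1,n-J]$ be an interval of integers, and let $\be_i$ be any vectors with $\|\be_{i+1}-\be_i\|\le C/i$ on $I$. Then every box $Q$ satisfies
\[
\#\{i\in I:\by_i+\be_i\in Q\bmod1\}=|I|\vol Q+O(n^{1-c}).
\]
\end{lemma}
\begin{proof}
The Euler--Maclaurin formula gives $h/e_i=r(t_i)+h^2r_h(t_i)+O(h^{J+5})$, where $r_h(0)=0$ and each derivative of $r_h$ is bounded uniformly in $h$. The remainder changes $\by_i$ by $O(h^3)$, and we drop it. The components of $\by_i$ are then the values at $t=t_i$ of smooth functions
\[
\frac{h^\nu}{4u}\bigl(a^{(\nu)}+O(h)\bigr),\qquad
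\frac{h^{\nu+1}}{u}\Bigl(\bigl(\tfrac1{ar}\bigr)^{(\nu)}+O(ht^{-C})\Bigr),\qquad
\frac{h^{\nu+1}}{4u}\Bigl(\bigl(\tfrac1{r}\bigr)^{(\nu)}+O(ht^{-C})\Bigr).
\]
These estimates may be differentiated any fixed number of times.

Let $0<\|\bo\|\le n^{1/2}$, and let $\mu\le J-1$ be the smallest exponent of $h$ among the components on which $\bo$ is nonzero. Then
\[
\bo\cdot\by_i=T\bigl(\varphi(t_i)+O(n^{-1/2}t_i^{-C})\bigr),\qquad cn^\varepsilon\le T\le Cn^{J+2}.
\]
Here $\varphi$ is a combination of $a^{(\mu)}$, $(1/(ar))^{(\mu-1)}$ and $(1/r)^{(\mu-1)}$ whose coefficient vector has norm one. Only the first function occurs if $\mu\le1$, and only the last if $a\equiv1$. In every case $\varphi$ is not a polynomial.

Put $R=\max(2,\lceil\frac12+\log_nT\rceil)$, which is bounded. For a large fixed integer $C$, the functions $t^C\varphi^{(R)}$ form a compact family of nonzero analytic functions on $[0,1]$. Their zeros have bounded order and number. Hence the set where one of them is smaller than $\zeta$ in modulus consists of $O(1)$ intervals of total length $O(\zeta^{c})$.

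Fix a small $\sigma>0$. Outside $O(1)$ intervals of total length $O(n^{-c\sigma})$, we therefore have $t\ge n^{-\sigma}$ and $n^{-\sigma}\le|\varphi^{(R)}|\le n^{C\sigma}$. Apply Lemma~\ref{lem:vdc} on the remaining intervals. With $\lambda=Tn^{-R}\le n^{-1/2}$, it gives
\[
\Bigl|\sum_{i\in I'}\chi(\bo\cdot\by_i)\Bigr|\le Cn^{1-c\sigma}+Cn^{1+C\sigma}\Bigl(\lambda^{1/(2^R-2)}+n^{-2^{2-R}}\lambda^{-1/(2^R-2)}\Bigr)
\]
for every interval $I'\subset I$. If $R=2$, the last term in parentheses is $T^{-1/2}$. If $R\ge3$, then $\lambda\ge n^{-3/2}$ and that term is at most $n^{-2^{-R}}$. For small $\sigma$ the sum is thus $O(n^{1-c})$.

The factor $\chi(\bo\cdot\be_i)$ has total variation $O(\|\bo\|\log n)$, so it can be inserted by partial summation. Lemma~\ref{lem:etk}, with $H$ a small power of $n$, completes the proof.
\end{proof}

The first differences omitted from $\by_i$ have size $h^J/u$. Away from resonance they are negligible, so the local pattern of phases is as likely as its negative. At $n\asymp u^{-1/J}$ they are of order one and vary slowly, and this symmetry is lost.

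\subsection{Repeated rounding to two lattices}
Symmetry of the phases does not by itself remove the bias, because the error inherited by a block of steps is correlated with that block. The next lemma shows that, on average, the inherited error hardly matters.

Fix a large integer $k$ and $\alpha\in[1,2]$. A \emph{block} $\cD$ consists of increments $\kappa_1,\dots,\kappa_{2k}\in[-3,3]$ and phases $p_1(j),p_2(j)\in\RR/\ZZ$ for $1\le j\le k$. Given offsets $\phi=(\phi_1,\phi_2)$ and a drift $s$, put
\[
\Lambda_{2j-1}=\alpha(\ZZ-p_1(j)-\phi_1),\qquad \Lambda_{2j}=2(\ZZ-p_2(j)-\phi_2),
\]
and run the recurrence
\begin{equation}\label{eq:lattice}
w_0=0,\qquad w_q=[\,w_{q-1}+\kappa_q+s\,]_{\Lambda_q},
\end{equation}
where $[\,\cdot\,]_\Lambda$ is a nearest point of $\Lambda$. Let $W_s^+(\cD)=\sup_\phi w_{2k}$ with ties rounded up, and $W_s^-(\cD)=\inf_\phi w_{2k}$ with ties rounded down.

We shall use the following \emph{comparison principle}. Let $w'$ follow~\eqref{eq:lattice} with zero drift and $w'_0\le0$, but with each increment changed, and each lattice translated, by less than $s/3$. Then
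\begin{equation}\label{eq:compare}
w'_q\le w_q+s/3\quad\text{for all }q,
\end{equation}
whatever the tie rules. Indeed, suppose this holds at $q-1$. After the translation of the lattice is undone, the argument rounded by $w'$ is strictly smaller than that rounded by $w$, and rounding is monotone. The mirror statement holds for drift $-s$.

Call $\alpha$ \emph{good} if every point of $\RR/\ZZ$ is within $2k^{-1/3}$ of some $2m/\alpha$ with $0\le m\le k^{2/3}$. By Dirichlet's theorem, $2/\alpha$ is within $1/(q\lfloor k^{2/3}\rfloor)$ of a reduced fraction with denominator $q\le k^{2/3}$. If $q\ge k^{1/3}$, then $\alpha$ is good. Summing over $q<k^{1/3}$ shows that the remaining $\alpha$ have measure $O(k^{-1/3})$.

\begin{lemma}[Mean displacement]\label{lem:lattice}
Let $\alpha$ be good. Let $\cD$ be a random block whose law is unchanged when arbitrary real multiples of $j$ are added to $p_1(j)$ and to $p_2(j)$. Put $M(\cD)=\frac12\EE(W_0^++W_0^-)$. Then $M(-\cD)=-M(\cD)$ and
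\[
\EE W_s^\pm=M(\cD)+O(k^{2/3}+k|s|).
\]
\end{lemma}
\begin{proof}
The first claim follows from $W_0^\pm(-\cD)=-W_0^\mp(\cD)$. The sequence $w_q-qs$ follows~\eqref{eq:lattice} with zero drift and lattices $\Lambda_q-qs$. This changes only the offsets and the slopes of the phases, so
\begin{equation}\label{eq:galileo}
\EE W_s^\pm=\EE W_0^\pm+2ks .
\end{equation}

Take any offsets $\phi$ and $\phi'$. There is $T\in[0,2k^{2/3}+2]$ such that the lattices for $\phi'$, translated by $-T$, are within $4k^{-1/3}$ of those for $\phi$. To see this, match the even lattices exactly, which fixes $T$ modulo $2$, and use the goodness of $\alpha$ for the odd lattices.

Apply~\eqref{eq:compare} with $s_0=13k^{-1/3}$ to the zero-drift trajectory for $\phi'$, translated by $-T$, and the drifted trajectory for $\phi$. Since the offsets were arbitrary, $W_0^+\le W_{s_0}^-+Ck^{2/3}$. By~\eqref{eq:galileo}, $0\le\EE W_0^+-\EE W_0^-\le Ck^{2/3}$. A second use of~\eqref{eq:galileo} proves the lemma.
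\end{proof}

\section{Rounding error of the Thomas algorithm}\label{sec:thomas}
We call $(n,u)$ \emph{nonresonant} if, for a fixed integer $J\ge3$ and a fixed $\varepsilon\in(0,\frac12)$,
\begin{equation}\label{eq:nr}
n^{J-1+\varepsilon}\le 1/u\le n^{J-\varepsilon}.
\end{equation}

\subsection{Variable coefficients}

\begin{theorem}[Cancellation]\label{thm:var}
If $a$ is nondegenerate, there is $\delta>0$ such that $\|\bE\|\le Cn^{2-\delta}u$ whenever~\eqref{eq:nr} holds.
\end{theorem}
\begin{proof}
Let $k=\lfloor n^{\delta_1}\rfloor$. We take $\delta_1>0$ so small that every fixed power of $k$ below is negligible compared with $n^\varepsilon$ and with the $n^c$ of Lemma~\ref{lem:equi}.

\emph{Step 1: windows.} Divide the indices into windows of length $\lfloor n/k^2\rfloor$. Keep a window if it lies in $1/k\le t\le1-1/k$ and contains a point $t$ at which $a(t)$ is a power of two times a good $\alpha\in[1+1/k,2-1/k]$. Under a nonconstant analytic function, a set of measure $\zeta$ has a preimage of measure $O(\zeta^c)$. The discarded windows therefore contain $O(nk^{-c})$ indices.

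Fix a kept window $I$. Scaling by a power of two commutes with~\eqref{eq:thomas}, and only finitely many scalings occur. We may thus assume that $a=\alpha+O(k^{-2})$ on $I$.

\emph{Step 2: the roundings in one block.} Fix $i\in I$ and write $q=i+j$, $0\le j\le k$. Restart the exact recurrence from the computed pivot:
\[
e_i^*=\hat d_i-a_{i+1},\qquad 1/e_q^*=1/e_{q-1}^*+1/a_q .
\]
Define $\mu_j,\beta_j,X_j,Y_j,N_j$ by
\begin{gather*}
\hat a_q=a_q+u\mu_j,\qquad \hat b_q=b_q+u\beta_j,\qquad \hat l_q=1-e_q^*/a_q-uX_j/\alpha,\\
\fl(\hat l_q\hat a_q)=a_q-e_q^*-uY_j,\qquad \hat d_q=a_{q+1}+e_q^*+uN_j .
\end{gather*}
Then $N_0=0$. As in~\eqref{eq:prop}, $N_j=O(k)$ and
\begin{equation}\label{eq:blocksum}
N_k=u^{-1}(V_{i+1}+\dots+V_{i+k})+O(1).
\end{equation}
With $\psi(y)=[y]_{\ZZ}-y$, the storage errors are
\begin{equation}\label{eq:storage}
\mu_j=2\psi(2P_0(q)),\qquad \beta_j=4\psi(P_0(q)+P_0(q+1)).
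\end{equation}

The quotient in~\eqref{eq:thomas} lies in $(\frac12,1)$ and is rounded to $u\ZZ$. The product lies in $(1,2)$ and is rounded to $2u\ZZ$. The difference is a multiple of $2u$ in $(1,2)$, so it is exact. Expanding the quotient and the product gives
\begin{equation}\label{eq:true}
\begin{aligned}
X_j&=\bigl[\,N_{j-1}-\mu_j+O(1/k)\,\bigr]_{\alpha(\ZZ-e_q^*/(a_qu))},\\
Y_j&=\bigl[\,X_j-\mu_j+O(1/k)\,\bigr]_{2(\ZZ-(e_q^*-a_q)/(2u))},\qquad N_j=Y_j+\beta_j .
\end{aligned}
\end{equation}
Thus $X_1,Y_1,X_2,\dots$ follows~\eqref{eq:lattice}, up to errors $O(1/k)$, with the increments
\begin{equation}\label{eq:kicks}
\kappa_1=-\mu_1,\qquad \kappa_{2j-1}=\beta_{j-1}-\mu_j\ \ (j\ge2),\qquad \kappa_{2j}=-\mu_j .
\end{equation}

\emph{Step 3: the phases in one block.} Put $z_j=(e_q^*-e_q)/u$. Then $z_0=(\hat d_i-d_i)/u=O(i)$ and $z_j=z_{j-1}(1-e_q/a_q)(1-e_q^*/a_q)$. Hence
\[
z_j=z_0+j\eta_i+O(k^2/i),\qquad z_j/a_q=z_0/a_i+j\eta_i'+O(k^2/i),
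\]
where $\eta_i=-z_0(2e_i+uz_0)/a_i$ and $\eta_i'=\eta_i/a_i+z_0\Delta(1/a_i)$. When $i$ increases by one, $z_0$ changes by $O(1)$. Since $u\le i^{-2}$, both $\eta_i$ and $\eta_i'$ change by $O(1/i)$. Let $\be_i$ have the entries $\eta_i'$ and $\eta_i/4$ in the positions of $\Delta P_1$ and $\Delta P_2$, and zeros elsewhere. It satisfies the hypothesis of Lemma~\ref{lem:equi}.

A point $\by$ of the torus in that lemma defines polynomials $\tilde P_0,\tilde P_1,\tilde P_2$ modulo one. Their differences at $j=0$ are the components of $\by$, and we set $\tilde P_1(0)=\tilde P_2(0)=0$. Let $\cD(\by)$ be the block with $p_1=\tilde P_1$ and $p_2=2\tilde P_2-2\tilde P_0$, and with the increments~\eqref{eq:kicks} computed from $\tilde P_0$ by~\eqref{eq:storage}.

The remainders in Newton's interpolation formula are $O(k^Ch^J/u)=O(k^Cn^{-\varepsilon})$. So the lattices in~\eqref{eq:true} are within $O(k^{-3})$ of those of $\cD(\by_i+\be_i)$, for suitable offsets.

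\emph{Step 4: averaging.} Divide the torus into cubes of side $k^{-J-2}$. Within a cube the values $\tilde P_l(j)$, $0\le j\le k+1$, vary by $O(k^{-3})$. Call a cube regular if, at its center, each of the $2k$ arguments of $\psi$ is at distance at least $k^{-2}$ from $\ZZ+\frac12$. Each argument is uniform modulo one when $\by$ is uniform. The other cubes therefore have total volume $O(1/k)$.

Suppose $\by_i+\be_i$ lies in a regular cube. For every $\by$ in that cube, the lattices and increments of $\cD(\by)$ are within $O(1/k)$ of those in~\eqref{eq:true}, again for suitable offsets. The comparison principle with $s=C/k$ gives
\[
W_{-s}^-(\cD(\by))-C\le N_k\le W_s^+(\cD(\by))+C .
\]
Average over $\by$ in the cube, and then over $i\in I$ using Lemma~\ref{lem:equi}. There are $k^{O(1)}$ cubes, and all displacements are $O(k)$. For uniform $\by$, the block $\cD=\cD(\by)$ satisfies the hypothesis of Lemma~\ref{lem:lattice}, because the slopes of $\tilde P_1$ and $\tilde P_2$ are coordinates of $\by$. With~\eqref{eq:blocksum} we obtain
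\begin{equation}\label{eq:window}
\sum_{i\in I}V_i=u|I|\Bigl(\frac{M(\cD)}k+O(k^{-1/3})\Bigr).
\end{equation}

Since $\cD(-\by)=-\cD(\by)$ almost everywhere, $M(\cD)=0$. Use $|V_i|\le Cu$ on discarded and incomplete windows. Every partial sum of the $V_i$ is then $O(nk^{-c}u)$. The theorem follows from Lemma~\ref{lem:red} and $n^2u\le n^{-\varepsilon}$.
\end{proof}

\subsection{Resonances of the Poisson problem}
For the rest of this section $a\equiv1$. Then $e_i=1/i$ and $G_{ij}=n\cG(t_i,t_j)$, where $\cG(t,s)=\min(t,s)(1-\max(t,s))$. Put
\[
\hat e_i=\hat d_i-1\in2u\ZZ,\qquad x(e)=\frac{e^2}{(1+e)u},\qquad x_i=x(\hat e_i),\qquad m_i=[x_i]_{\ZZ}.
\]
We have $1/\hat d_i=1-\hat e_i+ux_i$, so $\hat l_{i+1}=1-\hat e_i+um_i$. No tie occurs here, since $1/\hat d_i$ is dyadic only if it is a power of two.

The subtraction $2-\hat l_{i+1}$ is exact if $m_i$ is even and is a tie if $m_i$ is odd. A tie is rounded to a multiple of $4u$. Let $\sigma_i=1$ if $\hat e_i\in4u\ZZ$, and $\sigma_i=-1$ otherwise. The algorithm is then exactly
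\begin{equation}\label{eq:poisson}
\hat e_{i+1}=\hat e_i-u(m_i-\tau_i),\qquad V_{i+1}=u(x_i-m_i+\tau_i),
\end{equation}
where
\begin{equation}\label{eq:auto}
\tau_i=\sigma_i\sin\frac{\pi m_i}2,\qquad
\sigma_{i+1}=\begin{cases}1,&m_i\text{ odd},\\ \sigma_i\cos(\pi m_i/2),&m_i\text{ even}.\end{cases}
\end{equation}

\begin{definition}[Bias function]\label{def:B}
Let $J\ge3$ and $\gamma\in\RR$. Let $x_j$ be a polynomial in $j$ with $\Delta^{J-2}x_j=\gamma$, whose differences of orders $0,\dots,J-3$ at $j=0$ are independent and uniform modulo $4$. Run~\eqref{eq:auto} with $m_j=[x_j]_\ZZ$ and $\sigma_0=1$. Put $S_k(\gamma)=\EE\sum_{j<k}\tau_j$ and $B_J(\gamma)=\lim_kS_k(\gamma)/k$.
\end{definition}

\begin{proposition}\label{prop:B}
The limit exists and $|S_k-kB_J|\le2$. The function $B_J$ is odd, $4$-periodic and H\"older continuous. Moreover,
\[
B_3(1)=\tfrac12,\qquad B_4(\tfrac12)\ge\tfrac1{32},\qquad |B_4(\gamma)|\le C|\gamma|^{2/3}.
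\]
\end{proposition}
\begin{proof}
The sequence $x_j$ is stationary modulo $4$, and changing $\sigma_0$ affects only the first nonzero $\tau_j$. Hence $|S_{k+k'}-S_k-S_{k'}|\le2$, which gives the limit and the rate. Periodicity is clear, and negating $x_j$ negates $\tau_j$ almost surely. Changing $\gamma$ to $\gamma'$ changes some $m_j$ with $j<k$ with probability $O(k^{J-1}|\gamma-\gamma'|)$. Thus $|B_J(\gamma)-B_J(\gamma')|\le4/k+Ck^{J-1}|\gamma-\gamma'|$ for all $k$, and $B_J$ is H\"older continuous.

\emph{The value $B_3(1)$.} Here $m_j$ cycles through $1,2,3,0$ modulo $4$. After the first odd value, $\tau_j=1$ at every odd $m_j$.

\emph{The value $B_4(\frac12)$.} Put $y_j=x_j+\frac12$, so that $m_j=\lfloor y_j\rfloor$. Modulo $2$, the difference $y_{j+2}-y_j$ is constant on each parity class of $j$, and the two constants differ by one. One of them is at distance at least $\frac12$ from $2\ZZ$. Three consecutive terms of that class cannot all lie in $[0,1)$ modulo $2$. Any six consecutive $m_j$ therefore include an odd one, and for $j\ge6$,
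\[
\tau_j=\sum_{\ell=1}^6\mathbf 1\{m_{j-\ell}\text{ odd}\}\,\sin\frac{\pi m_j}2\prod_{0<i<\ell}\cos\frac{\pi m_{j-i}}2 .
\]
The maps $y_j\mapsto y_j+2$ and $y_j\mapsto y_j+2j$ preserve the law. The first negates the terms with odd $\ell$, and the second negates those with $\ell=2,6$. Both preserve the term $\ell=4$, which is thus the only one that contributes.

Label its indices $-2,\dots,2$. By the two symmetries we may restrict $(P,Q)=(y_{-1},y_0)$ to $[0,1)^2$, and
\[
B_4(\tfrac12)=\frac14\iint_{[0,1)^2}\mathbf 1\{m_{-2}\text{ odd}\}\cos\frac{\pi m_1}2\,\sin\frac{\pi m_2}2\,dP\,dQ,
\]
where $y_{-2}=2P-Q+\frac12$, $y_1=2Q-P+\frac12$ and $y_2=3Q-2P+\frac32$.

The integrand vanishes unless $m_1\in\{0,2\}$. The region $m_1=2$ is a triangle of area $\frac1{16}$. If $m_1=0$, then $y_{-2}\ge0$, so an odd $m_{-2}$ equals $1$. In that case put $X=y_1$ and $Y=y_{-2}-1$, both in $[0,1)$. Then
\[
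P=\frac{X+2Y+\frac12}3,\qquad Q=\frac{2X+Y-\frac12}3,\qquad y_2=\frac{4X-Y+2}3,\qquad dP\,dQ=\tfrac13\,dX\,dY .
\]
The integrand is $1$ if $4X-Y\ge1$ and $0$ otherwise. This region has area $\frac58$. Within it, the condition $(P,Q)\in[0,1)^2$ removes only the triangle $X+2Y\ge\frac52$, of area $\frac1{16}$. Hence
\[
B_4(\tfrac12)\ge\tfrac14\bigl(\tfrac13\cdot\tfrac9{16}-\tfrac1{16}\bigr)=\tfrac1{32}.
\]

\emph{Small $\gamma$.} Fix $j$ and compare the quadratic sequence $y$ with the linear sequence through $y_{j-1}$ and $y_j$. For the linear sequence, $\EE\tau_j=0$ by symmetry. Condition on its slope, and let $b$ be the distance from the slope to $2\ZZ$; this is uniform on $[0,1]$. The two values of $\tau_j$ agree unless $m_j$ is odd and $m_{j-1}$ is even. That event confines $y_j$ modulo $2$ to an interval of length $b$.

Going backward, the linear sequence reaches an odd $m$, or the initial index, within $1/b+2$ steps. Over this stretch the two sequences differ by $O(|\gamma|/b^2)$. They give the same $\tau_j$ unless one of these terms is that close to an integer. As $y_j$ runs through its interval, the terms sweep adjacent intervals of total length $O(1)$. Therefore
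\[
|\EE\tau_j|\le C\int_0^1\min(b,|\gamma|/b^2)\,db\le C|\gamma|^{2/3}.\qedhere
\]
\end{proof}

\begin{theorem}[Resonant bias]\label{thm:res}
Let $a\equiv1$, let $J\ge3$ be an integer, and let $\varepsilon,L>0$. There is $\delta>0$ such that, for $n^{J-1+\varepsilon}\le1/u\le Ln^J$,
\[
E_i=-u\sum_jG_{ij}v_j\,B_J(\gamma_j)+O(n^{2-\delta}u),\qquad \gamma_j=\frac{(-1)^J(J-1)!}{u\,j^J}.
\]
\end{theorem}
\begin{proof}
Put $\bar x_i=x(e_i)=1/(ui(i+1))=-4\Delta P_2(i)$. Then
\[
x_i-\bar x_i=\frac{\hat e_i-e_i}u\cdot\frac{\hat e_i+e_i+\hat e_ie_i}{(1+\hat e_i)(1+e_i)} .
\]
The first factor is $O(i)$ and has increments $O(1)$. The second is $O(1/i)$ and has increments $O(i^{-2})$. So $x_i-\bar x_i$ has increments $O(1/i)$, and Lemma~\ref{lem:equi} applies to the vectors
\[
\mathbf z_i=(x_i,\Delta\bar x_i,\dots,\Delta^{J-3}\bar x_i)\bmod4 .
\]

Let $k$ be a small power of $n$. Divide $[n/k,n-n/k]$ into windows of length $\lfloor n/k^{2J+4}\rfloor$, and let $\gamma$ be one value of $\gamma_i$ on a given window. Throughout that window, $\Delta^{J-2}\bar x_i=\gamma+O(k^{-J-3})$. For $j<k$, the value $x_{i+j}$ is therefore within $O(k^{-3})$, modulo $4$, of the polynomial of Definition~\ref{def:B} with initial differences $\mathbf z_i$.

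Divide the torus into cubes of side $k^{-J-2}$. Outside cubes of total volume $O(1/k)$, all $k$ values of this polynomial stay at distance at least $k^{-2}$ from $\ZZ+\frac12$. On each remaining cube, the polynomial and the algorithm have the same $m_j$ modulo $4$. Their sums of $x_j-m_j+\tau_j$ then differ by $O(1)$, whatever the initial sign $\sigma_i$.

In Definition~\ref{def:B} we have $\EE(x_j-m_j)=0$. By Lemma~\ref{lem:equi} and~\eqref{eq:poisson}, the mean of $V_i/u$ over the window is thus
\[
S_k(\gamma)/k+O(1/k)=B_J(\gamma)+O(1/k).
\]
By H\"older continuity, every partial sum of $V_j-uB_J(\gamma_j)$ is $O(nk^{-c}u)$. Lemma~\ref{lem:red} completes the proof.
\end{proof}

\begin{corollary}\label{cor:res}
Let $a\equiv1$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:nr} holds, then $\|\bE\|\le Cn^{2-\delta}u$.
\item[(b)] If $U'(0)\ne0$, $J\in\{3,4\}$ and $1/L\le n^Ju\le L$, then $\|\bE\|\asymp n^2u$.
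\end{enumerate}
\end{corollary}
\begin{proof}
For (a), we have $|\gamma_j|\le Cn^{-\varepsilon/2}$ for $j\ge n^{1-\varepsilon/(2J)}$. Since $B_J$ is H\"older continuous and $B_J(0)=0$, the claim follows from Theorem~\ref{thm:res}.

For (b), put $\lambda=n^Ju$. Uniformly in $i$ and $\lambda$,
\[
\frac{E_i}{n^2u}=F_\lambda(t_i)+o(1),\qquad F_\lambda(t)=-\int_0^1\cG(t,s)U(s)B_J\Bigl(\frac{(-1)^J(J-1)!}{\lambda s^J}\Bigr)ds .
\]
As $s\to0$, the argument of $B_J$ runs through infinitely many periods, while $U(s)\neq0$. By Proposition~\ref{prop:B}, $F_\lambda''$ is not identically zero. So $\|F_\lambda\|$ is positive and continuous on $[1/L,L]$.
\end{proof}

The mesh $n\asymp u^{-1/4}$ suggested by the worst-case bound is thus a resonance. A somewhat finer mesh does better.

\begin{corollary}[Attainable accuracy]\label{cor:floor}
Let $a\equiv1$. There are $\eta,\delta'>0$ such that $n=\lceil u^{-1/4-\eta}\rceil$ gives $\max_i|\hat v_i-U(t_i)|\le Cu^{1/2+\delta'}$.
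\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:res} with $J=4$, $\varepsilon=\frac12$ and $L=1$. Since $|G_{ij}v_j|\le Cj^2/n$ and $|B_4(\gamma_j)|\le C(uj^4)^{-2/3}$, the total error is at most
\[
C\bigl(n^{-2}+u^{1/3}n^{-2/3}+n^{2-\delta}u\bigr)\le Cu^{1/2}\bigl(u^{2\eta}+u^{2\eta/3}+u^{\delta/4-2\eta}\bigr).
\]
Choose $\eta<\min(\delta/8,1/28)$.
\end{proof}

\subsection{The Poisson problem on fine meshes}
Beyond the resonance $n\asymp u^{-1/3}$, the pivots can be described much more precisely. In exact arithmetic $1/e_i=i$, so we consider
\[
D_i=1/\hat e_i-i .
\]
For integers $j$, let $S(x)=4j$ if $|x-4j|<\frac32$, and $S(x)=4j+2$ if $|x-4j-2|<\frac12$. By~\eqref{eq:auto}, $S(x_i)$ is the step $m_i-\tau_i$ when $\sigma_i=1$. The function $\xi(x)=x-S(x)$ has period $4$, mean zero, and mean square
\[
\frac14\Bigl(\int_{-3/2}^{3/2}y^2\,dy+\int_{-1/2}^{1/2}y^2\,dy\Bigr)=\frac7{12}.
\]
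Let $\Xi$ be its periodic primitive of mean zero. By Lemma~\ref{lem:red}, $D_i=O(ui^3)$ and $x_i\asymp1/(ui^2)$. We decrease $c_0$ so that $x_i\ge10$.

\begin{proposition}[Computed pivots]\label{prop:clock}
If $a\equiv1$ and $n^2u\le c_0$, then for $1\le i<n$,
\[
D_i=\tfrac16\log_+(ui^3)-u^2i^5\bigl(\tfrac7{60}-\tfrac12\Xi(x_i)\bigr)+O\bigl(\log(2+u^2i^5)+u^3i^7\bigr).
\]
\end{proposition}
\begin{proof}
Let $i_0=\lceil C_0u^{-1/3}\rceil$ with $C_0$ a large constant. For $i\le i_0+O(1)$, every term is $O(1)$. For $i\ge i_0$, \eqref{eq:poisson} gives
\begin{equation}\label{eq:slow}
x_i-x_{i+1}=2\hat e_ix_i\bigl(1+O(1/x_i)\bigr)\asymp\frac1{ui^3},
\end{equation}
which is less than $\frac14$. Thus $m_i$ decreases through consecutive integers and stays at each for several steps. After increasing $i_0$ by $O(1)$, we may assume that $m_{i_0}=4j_0+4$ and $\sigma_{i_0}=1$.

\emph{Step 1: the recurrence as a flow.} Interpolate $\hat e_i$ linearly to a function $\hat e(T)$ of real time. Let $T_j$ and $T_j'$ be the times at which $x(\hat e(T))$ crosses $4j+\frac52$ and $4j+\frac32$.

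By~\eqref{eq:auto}, the sign $\sigma_i$ is $1$ on arrival at the level $m=4j+2$, and it alternates there. If an odd number of steps is spent at that level, the first step at level $4j+1$ also has size $4j+2$. All other steps have size $S(x_i)$. The speed of $\hat e(T)$ is therefore $uS(x(\hat e(T)))$, except that the previous speed persists for a time $\vartheta_j$ after $T_j$ and for a time $\vartheta_j'$ after $T_j'$. These overshoots are
\begin{equation}\label{eq:over}
\vartheta_j=\{-T_j\},\qquad \vartheta_j'=2\Bigl\{\frac{\vartheta_j-(T_j'-T_j)}2\Bigr\}.
\end{equation}
Put
\[
\Theta(e)=\int_e^{\hat e_{i_0}}\frac{de'}{uS(x(e'))}.
\]
The derivative of $\Theta(\hat e(T))$ is $1+\frac2{4j+2}$ during the first overshoot, $1+\frac2{4j}$ during the second, and $1$ otherwise. Hence
\begin{equation}\label{eq:theta1}
\Theta(\hat e_i)=i-i_0+\sum_{x_i/4<j\le j_0}\frac{\vartheta_j+\vartheta_j'}{2j}+O(1).
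\end{equation}

\emph{Step 2: evaluation of $\Theta$.} We have
\begin{equation}\label{eq:expand}
\frac1{S(x)}=\frac1x+\frac{\xi(x)}{x^2}+\frac{\xi(x)^2}{x^3}+O(x^{-4}),\qquad \frac{de}u=\Bigl(\frac1{2\sqrt{ux}}+O(1)\Bigr)dx .
\end{equation}
The term $1/x$ contributes
\[
\int_{\hat e_i}^{\hat e_{i_0}}\frac{1+e}{e^2}\,de=i+D_i-i_0+\log(i/i_0)+O(1).
\]
By integration by parts, the remaining terms contribute
\[
\frac{x_i^{-5/2}}{2\sqrt u}\Bigl(-\Xi(x_i)+\frac25\cdot\frac7{12}+O(1/x_i)\Bigr)+O(1).
\]
Since $u^{-1/2}x_i^{-5/2}=u^2i^5(1+O(ui^2+1/i))$, we obtain
\begin{equation}\label{eq:theta2}
\Theta(\hat e_i)=i-i_0+D_i+\log(i/i_0)+u^2i^5\bigl(\tfrac7{60}-\tfrac12\Xi(x_i)\bigr)+O(1+u^3i^7).
\end{equation}

\emph{Step 3: the mean overshoot.} Let $j\ge u^{-1/5}$. Up to $O(1/j)$, the differences $T_j-T_{j+1}$ and $T_j'-T_j$ equal the corresponding increments of $\Theta$. The function $\xi$ has integral zero over both ranges of $x$, and $u^{-1/2}j^{-7/2}\le1/j$. So~\eqref{eq:expand} gives
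\[
T_j=F_1(j)+\eta_j,\qquad |\eta_{j+1}-\eta_j|\le C/j,\qquad \tfrac12(T_j'-T_j)=F_2(j)+O(1/j),
\]
where $F_1(j)=u^{-1/2}(4j+\frac52)^{-1/2}$ and $F_2(j)=\frac14u^{-1/2}(4j+2)^{-3/2}$.

Let $j\le j_0$ range over a subinterval of $[X,2X]$, where $u^{-1/5}\le X\le j_0$. Put $\ell=u^{-1/2}X^{-3/2}$, so that $1\le\ell\le X$. Let $0<\|\bo\|\le\ell^{1/2}$ and $F=\omega_1F_1+\omega_2F_2$. If $\omega_1\ne0$, then $|F'''|\asymp|\omega_1|\ell/X^2$. If $\omega_1=0$, then $|F''|\asymp|\omega_2|\ell/X^2$. In either case, Lemma~\ref{lem:vdc} and partial summation give
\[
\Bigl|\sum_j\chi\bigl(\omega_1T_j+\tfrac12\omega_2(T_j'-T_j)\bigr)\Bigr|\le C\|\bo\|^2X\ell^{-1/6}.
\]
By Lemma~\ref{lem:etk}, the points $(T_j,\frac12(T_j'-T_j))$ are equidistributed modulo one, with counting error $O(X\ell^{-c})$.

By~\eqref{eq:over}, $\vartheta_j+\vartheta_j'$ is a fixed piecewise linear function of this point, with mean $\frac12+1=\frac32$. Approximating that function on a grid of boxes gives $\sum_j(\vartheta_j+\vartheta_j'-\frac32)=O(X\ell^{-c})$, with a smaller $c$. With the weights $1/(2j)$, a dyadic block thus deviates from its mean by $O(\ell^{-c})$. These errors sum to $O(1)$, since $\ell$ varies geometrically from block to block.

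For $j<u^{-1/5}$ we use the trivial bound, which costs $O(\log(2+u^2i^5))$. The sum in~\eqref{eq:theta1} therefore equals
\[
\tfrac34\log(j_0/x_i)+O(\log(2+u^2i^5))=\tfrac32\log(i/i_0)+O(\log(2+u^2i^5)).
\]
Comparison with~\eqref{eq:theta2} proves the proposition.
\end{proof}

\begin{theorem}[Error law on fine meshes]\label{thm:fine}
Let $a\equiv1$, $n^3u\ge1$ and $n^2u\le c_0$. Uniformly in $i$,
\[
E_i=\frac{\log_+(i^3u)}{6n}\,U'(0)(1-t_i)-\frac7{12}(n^2u)^2\int_0^1\cG(t_i,s)\,s^2U(s)\,ds+O\Bigl(\frac{\log(2+n^5u^2)}n+(n^2u)^3\Bigr).
\]
If $U'(0)\ne0$, there are $C,c>0$ such that
\[
\|\bE\|\asymp\frac{\log(n^3u)}n+(n^2u)^2\qquad\text{for }\ Cu^{-1/3}\le n\le cu^{-1/2}.
\]
\end{theorem}
\begin{proof}
We have $V_1=D_1=0$ and $V_j=1/(j+D_j)-1/(j+D_{j-1})$. With $D^*=1+\max_j|D_j|$, it follows that
\[
j^2V_j=-(D_j-D_{j-1})+O(ujD^*).
\]
Put $t=t_i$ and $K(s)=\cG(t,s)U(s)/s^2$. The functions $K$ and $sK'$ are bounded and of bounded variation, uniformly in $t$, and $K(1)=0$. Summation by parts gives
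\begin{equation}\label{eq:ZD}
Z_i=-\frac1n\sum_jK(t_j)\,j^2V_j+O(u)=-\frac1n\int_h^1K'(s)D_{\lfloor ns\rfloor}\,ds+O(nuD^*).
\end{equation}
In particular $\|\bZ\|=O(D^*/n)$. By~\eqref{eq:red}, the last expression in~\eqref{eq:ZD} also represents $E_i$.

Proposition~\ref{prop:clock} gives $D^*=O(\log n+u^2n^5)$. Moreover,
\[
nu\log n\le Cn^{4/3}u=Cn^{-2/3}(n^2u)\le C\bigl(1/n+(n^2u)^3\bigr).
\]
The term $nuD^*$ is therefore within the stated error.

Now insert the expansion of $D_j$ into~\eqref{eq:ZD}. Its remainder is within the stated error, because $K$ has bounded variation. In the two nonoscillating terms we may replace $\lfloor ns\rfloor$ by $ns$, at a cost $O(1/n)$. After integration by parts they contribute
\[
\frac1{2n}\int_{s_0}^1\frac{K(s)}s\,ds-\frac7{12}u^2n^4\int_0^1K(s)s^4\,ds,\qquad s_0=\frac{u^{-1/3}}n .
\]
We have $K(s)=U'(0)(1-t)+O(s)$ for $s\le t$, and $K(s)=O(t/s)$ for $s>t$. The first integral is thus $U'(0)(1-t)\log_+(t/s_0)+O(1)$. This yields both main terms.

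It remains to bound the oscillating term. Since $sK'$ is bounded and of bounded variation, that term contributes at most
\[
\frac Cn+\frac{Cu^2}n\max_m\Bigl|\sum_{j\le m}j^4\,\Xi(x_j)\Bigr| .
\]
The indices $j\le i_0$ contribute $O(u^{-5/3})$ to the inner sum. Near an index $j>i_0$, the sequence $x_j$ crosses one period of $\Xi$ in $\ell\asymp uj^3$ steps. By~\eqref{eq:slow}, these steps are equal up to a relative error $O(1/x_j)$, and so are the weights $j^4$. As $\Xi$ is Lipschitz with mean zero, one period contributes $O(j^4(1+\ell/x_j))$.

A dyadic range of $j$ contains $O(x_j)$ complete periods and at most two incomplete ones. It therefore contributes $O(j^4(x_j+\ell))=O(j^2/u+uj^7)$. The inner sum is thus $O(u^{-2}+un^7)$, and the oscillating term is $O(1/n+(n^2u)^3)$. This proves the expansion.

If $U'(0)\ne0$, the profiles $U'(0)(1-t)$ and $\int_0^1\cG(t,s)s^2U(s)\,ds$ are linearly independent, since only the second vanishes at $t=0$. They remain independent on some fixed interval $[t_*,1]$ with $t_*>0$. On that interval $\log_+(i^3u)=\log(n^3u)+O(1)$. Up to $O(1/n)$, the main terms therefore have norm comparable to $n^{-1}\log(n^3u)+(n^2u)^2$.

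Finally, for each $\zeta>0$ we have $n^{-1}\log(2+n^5u^2)\le C_\zeta/n+\zeta(n^2u)^2$. The remainder is thus absorbed when $n^3u$ is large and $n^2u$ is small.
\end{proof}

The second main term is the first-order effect of replacing the differential equation by
\[
-U''+\tfrac7{12}(n^2u)^2t^2U=f .
\]
Its constant is the variance of the local error $\xi$. That error has mean zero over a period, but the recurrence lingers where its step is rounded down. In this regime, the bias is produced by the variance.

\section{Stochastic boundary-value problem}\label{sec:mc}
The test problem in~\cite{bd} is~\eqref{eq:bvp} with $a(t)=1+\theta_1t$ and $f=50\theta_2^2$, where $\theta_1\sim\mathcal U(0.1,1.1)$ and $\theta_2\sim\mathcal U(1,2)$ are independent real random variables. The quantity of interest is $q=\EE\int_0^1U\,dt$. Let $\hat q$ be the floating-point value of $h\sum_i\hat v_i$ for one sample. Averaging over samples reduces the variance of $\hat q$ but leaves its bias.

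An affine coefficient is degenerate, so Theorem~\ref{thm:var} does not apply to individual samples. The missing symmetry is restored by pairing nearby parameter values.

\begin{theorem}[Monte Carlo bias]\label{thm:mc}
For this problem, implemented as in~\S\ref{sec:problem}, there is $\delta>0$ such that~\eqref{eq:nr} implies
\[
\|\EE(\hat\bv-\bv)\|\le Cn^{2-\delta}u,\qquad |\EE\hat q-q|\le C(n^{-2}+n^{2-\delta}u).
\]
\end{theorem}
\begin{proof}
We follow the proof of Theorem~\ref{thm:var}. After the scaling in Step~1, the phase $P_0$ is linear, with slope $\gamma=\theta_1h/(4u)$ or $\gamma=\theta_1h/(8u)$.

Divide the $\theta_1$-axis into cells at the multiples of $8nu$, and let $\theta_1'$ be the mirror image of $\theta_1$ in its cell. This reflection preserves measure and negates both slopes modulo one. Exclude the incomplete cells at the ends of the range. Also exclude those $\theta_1$ for which, for either slope, $\omega\gamma$ is within $n^{-3/4}$ of an integer for some integer $1\le\omega\le n^{1/2}$. The excluded set has probability $O(n^{-1/4})$, and there we use $\|\bE\|\le Cn^2u$. The remaining set is invariant under the reflection.

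On that set, Lemma~\ref{lem:equi} holds for the vector consisting of $P_0(i)$ and the $P_1$ and $P_2$ components. If $\bo$ involves only $P_0$, the exponential sum is geometric and is $O(n^{3/4})$. Otherwise, choose $\mu$ among the $P_1$ and $P_2$ components. The linear phase does not affect derivatives of order $R\ge2$. No nontrivial combination of $1/(ar)$ and $1/r$ is a polynomial, because $r=\theta_1^{-1}\log(1+\theta_1t)$ is not rational. The proof of the lemma then applies, uniformly in $\theta_1$ by compactness.

Define the block $\cD_\gamma(\by)$ as before, except that $\tilde P_0$ is now linear with the fixed slope $\gamma$. Steps~1--4 give~\eqref{eq:window} with $M(\cD_\gamma)$. The coefficients for $\theta_1$ and $\theta_1'$ differ by $O(nu)=O(1/n)$, so the same windows and the same $\alpha$ serve for both. Since $\cD_{-\gamma}(-\by)=-\cD_\gamma(\by)$ almost everywhere, Lemma~\ref{lem:lattice} gives $M(\cD_{-\gamma})=-M(\cD_\gamma)$. Every partial sum of $V_i(\theta_1)+V_i(\theta_1')$ is therefore $O(n^{1-\delta}u)$.

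The weights $G_{ij}v_j$ for the two parameters differ by $O(n^2u)$. Lemma~\ref{lem:red} now gives
\[
\|\bE(\theta_1,\theta_2)+\bE(\theta_1',\theta_2)\|\le Cn^{2-\delta}u,
\]
and taking expectations proves the first bound. For the second, discretization and quadrature add $O(n^{-2})$, and rounding in the quadrature adds $O(nu)$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
For the Poisson problem, the bias of round-to-nearest in the Thomas algorithm is not a fixed property of the arithmetic. It has full size at the resonances $n\asymp u^{-1/4}$ and $n\asymp u^{-1/3}$, it cancels to leading order between resonances, and on fine meshes it gives an error quadratic in $n^2u$. In single precision, $u^{-1/4}$, $u^{-1/3}$ and $u^{-1/2}$ are $64$, $256$ and $4096$. In double precision they are about $10^4$, $2\cdot10^5$ and $10^8$. These scales lie in the range of meshes used in practice, although our results are asymptotic and we report no experiments.

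Several questions remain open. The exponents $\delta$ are small, and we have not determined the exact order of the error between resonances, except for the Poisson problem with $n\gg u^{-1/3}$. We have not shown that $B_J\not\equiv0$ for $J\ge5$, and we prove no lower bounds for variable coefficients. Finally, the results concern the standard recurrence~\eqref{eq:thomas} with correctly rounded entries. Subtraction-free elimination for diagonally dominant M-matrices~\cite{axy} carries $e_i$ as a separate variable and avoids the mechanism studied here.

\end{document}
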